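# How Many Scalarizations Does a Reward Cone Need? A Square-Root Law, the Cost of Grids, and Danzer's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a cone of preference weights has been learned, a multi-objective agent must still compute policies that serve every weight in it. Cherukuri and Lala do so by solving $O(\epsilon^{-(d-1)})$ randomly scalarized planning problems. We determine how far this count can be lowered. Let $N$ be the $\epsilon$-covering number of the unit weights in an arbitrary convex cone. Up to factors $2^{O(d)}$, one parallel round of planning needs $N$ calls, any number of rounds needs $\sqrt N$, and two rounds attain $\sqrt N$ when the first is random. We then determine the cost of giving up randomness. For $d\ge3$, starting from the standard weight grid costs $\Theta(\epsilon^{-2(d-1)^2/(3d-2)})$ calls. A deterministic two-round algorithm of optimal order exists if and only if the Danzer–Rogers problem has a positive answer in dimension $d-1$.

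## 1 Introduction

Preference-based multi-objective inverse reinforcement learning, as proposed by Cherukuri and Lala [1], has two stages. The first estimates a *reward cone* of weights on $d$ objectives. The second draws random weights from the cone and runs value iteration for each. Their Proposition 7.1 states that $O(\epsilon^{-(d-1)})$ draws give an $\epsilon$-approximate Pareto front. No lower bound accompanies it, although every draw costs a full planning problem.

Their procedure solves all its planning problems in parallel and chooses the weights at random. We show that complete parallelism squares the necessary number of calls, and that a single pause to inspect the answers removes the loss. The random choice is harder to give up. Replacing it by a grid worsens the exponent, and replacing it without loss is equivalent to a classical problem of discrete geometry.

For fixed $d\ge3$ and the cone $\mathbb R^d_+$, the results are as follows. Here $\Delta_{d-1}\in[1,\infty]$ is the Danzer–Rogers constant of Section 6.2.

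| Algorithms | Order of the number of calls |
|---|---|
| One round, as in [1] | $\epsilon^{-(d-1)}$ |
| Two rounds, the first a grid | $\epsilon^{-2(d-1)^2/(3d-2)}$ |
| Two rounds, deterministic | $\epsilon^{-(d-1)/2}$ if and only if $\Delta_{d-1}<\infty$ |
| Two or more rounds, randomized | $\epsilon^{-(d-1)/2}$ |

### Contributions

- We give a two-round algorithm that is optimal among all adaptive algorithms for every convex cone, up to $2^{O(d)}$ and with no logarithmic factor (Theorems 5.1 and 5.2). One round is not enough (Theorem 5.3).
- We find the exact exponent for two-round algorithms that start from a grid (Theorem 6.1).
- We show that the asymptotic price of determinism in two rounds is $\sqrt{\Delta_{d-1}}$, up to factors depending only on $d$ (Theorem 6.2).

## 2 Related Work

### 2.1 Pareto Fronts from Scalarizations

Our target is known in multi-objective planning as an approximate convex coverage set [2]. For two objectives, the sandwich algorithm uses the optimal $O(\epsilon^{-1/2})$ adaptive calls [3], and its instance-wise behavior is studied in [4]. Lammel and Küfer [5] analyze sandwiching in higher dimensions. Alshahrani [6] parallelizes an outer approximation method that uses the stronger nearest-point oracle. The number of rounds in these methods grows as $\epsilon\to0$.

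### 2.2 Approximation of Convex Bodies and Functions

The optimal size $\epsilon^{-(d-1)/2}$ of an approximating polytope is classical [7, 8]. Arya, da Fonseca and Mount [9] prove a bound proportional to the square root of surface area by pairing primal and dual regions through the Mahler volume. That is the precedent for our square root, and Lemma A.4 is an integral form of their idea. In [10] they construct approximations from $O(\epsilon^{-(d-1)/2}\operatorname{polylog}(1/\epsilon))$ extreme-point queries, using nested adaptive searches. We remove the logarithms and need only two rounds.

Bonito et al. [11] study nonadaptive recovery of a Lipschitz convex function of $m$ variables from $n$ values. They obtain error $n^{-1/m}$ in $L_\infty$, and $n^{-2/m}$ up to logarithms in $L_p$ for $p\le m$. They also show that tensor grids are suboptimal for $1<p<\infty$. Theorem 5.3 adapts the truncated-cone example found there. Their crease in an empty slab is one ingredient of Theorem 6.1, where it must be modified to survive a second round. We also use Macbeath regions as in [12] and slowly varying metrics in the sense of Hörmander [13, §1.4].

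### 2.3 Danzer's Problem

Danzer and Rogers asked whether $O(1/v)$ points can meet every convex subset of the unit cube of volume $v$. The $\epsilon$-net theorem [14] gives $O(v^{-1}\log(2/v))$ points. Solomon and Weiss [15] record this bound and show that the question is equivalent to Danzer's problem on sets of bounded density that meet every convex body of volume one. We know of no solution in any dimension above one.

## 3 Preliminaries

### 3.1 Notation

Let $d\ge2$ and $m=d-1$. We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^m$, $\kappa=\operatorname{vol}B$, and $M^\circ$ for the polar of $M$. The letter $C$ denotes absolute constants, which may change between occurrences.

Let $N(A,r)$ be the least number of closed $r$-balls centered in $A$ that cover $A$. By comparing volumes, an $r$-ball in $\mathbb R^d$ contains at most $(1+2\lambda)^d$ points that are $(r/\lambda)$-separated. Hence $N(A,r/\lambda)\le(1+2\lambda)^dN(A,r)$.

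### 3.2 Tools from Convex Geometry

Let $S$ be a convex body in $\mathbb R^m$ and $M$ an origin-symmetric one. We use the following published results; see [16].

- **Rogers–Shephard:** $\operatorname{vol}(S-S)\le4^m\operatorname{vol}S$.
- **Bourgain–Milman and Blaschke–Santaló:** $C^{-m}\kappa^2\le\operatorname{vol}M\cdot\operatorname{vol}M^\circ\le\kappa^2$.
- **John:** $S$ contains an ellipsoid whose concentric $m$-fold dilate contains $S$.
- **Brenier [17]:** for any two convex bodies, the gradient of some convex function pushes the uniform probability measure on the first to that on the second.

The substitution $(x,a)\mapsto(x+a,x-a)$ also gives
$$\int_S\operatorname{vol}\big((S-x)\cap(x-S)\big)\,dx=2^{-m}(\operatorname{vol}S)^2. \tag{1}$$

## 4 Problem Formulation

Consider a finite discounted MDP in which policy $\pi$ has expected return $\mathbf V^\pi\in\mathbb R^d$. Let $h(w)=\max_\pi w\cdot\mathbf V^\pi$. Any finite set of returns is realized by a one-state MDP with one action per vector. The returns of all its policies then form the convex hull of that set.

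### Assumptions

- **(A1)** The reward cone $\mathcal C\ne\{0\}$ is closed, convex and known. It may be thin or lower-dimensional. We put $W=\mathcal C\cap S^{d-1}$ and $N=N(W,\epsilon)$, where $0<\epsilon\le1/2$.
- **(A2)** Every policy satisfies $|\mathbf V^\pi|\le1$.
- **(A3)** The MDP is accessed only through a planner. Given $w\in W$, it returns a policy $\pi$ and its return, with $w\cdot\mathbf V^\pi\ge h(w)-\epsilon/12$.

### Objective

A set $\hat{\mathcal P}$ of policies is an **$\epsilon$-front** if
$$\max_{\pi\in\hat{\mathcal P}}w\cdot\mathbf V^\pi\ge h(w)-\epsilon\qquad\text{for all }w\in W.$$
An **$r$-round algorithm** submits $r$ batches of weights, each chosen using the answers to earlier batches. It outputs policies that the planner has returned. Algorithm 1 of [1] uses one round. All our lower bounds hold for one-state MDPs and an exact planner.

## 5 The Planning Complexity of a Reward Cone

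### 5.1 Theoretical Guarantee

**Theorem 5.1 (Two rounds).** *Under (A1)–(A3), the two-round algorithm of Section 7 always outputs an $\epsilon$-front. Its expected number of calls is at most $C^d\sqrt N$.*

**Proof Sketch.**

1. **Plausible slopes.** The first answers confine the slope of $h$ at each weight to a computable convex set.
2. **Second batch.** The widths of these sets define a slowly varying metric, and we query a net in that metric. Its size is controlled by the volume of all plausible weight–slope pairs.
3. **Exchanging integrals.** For a fixed slope, the plausible weights are those that survive random cutting planes. After $n$ random calls, this bounds the expected size of the net by $C^d(N/n+\sqrt N)$.

### 5.2 Lower Bounds and Minimax Optimality

**Theorem 5.2 (Any number of rounds).** *For every $\mathcal C$ and $\epsilon$, there is an MDP in which every $\epsilon$-front has at least $C^{-d}\sqrt N$ policies.*

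**Theorem 5.3 (One round).** *For every $\mathcal C$ and $\epsilon$, a one-round algorithm that succeeds with probability at least $1/2$ on every MDP makes at least $\frac12\,25^{-d}N$ calls in expectation. Conversely, $7^dN$ calls suffice.*

For a fixed cone with interior points, $N\asymp\epsilon^{-(d-1)}$. Thus no sampling distribution improves the exponent in [1], while one more round halves it.

## 6 Deterministic First Rounds

In this section $\mathcal C=\mathbb R^d_+$, the planner is exact, and $d\ge3$ is fixed. Implied constants depend only on $d$.

### 6.1 Weight Grids

The customary deterministic design [18] is the grid $\Lambda_k$, which consists of the directions of the vectors in $\mathbb Z^d_{\ge0}$ with coordinate sum $k$.

**Theorem 6.1 (Grids).** *Among two-round algorithms with first batch $\Lambda_k$ and success probability at least $1/2$, the optimal worst-case expected number of calls is*
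$$\Theta\big(k^{d-1}+k^{-d/2}\epsilon^{-(d-1)}\big).$$
*The best choice of $k$ gives $\Theta(\epsilon^{-2(d-1)^2/(3d-2)})$.*

With four objectives, one round costs $\epsilon^{-3}$. Two rounds cost $\epsilon^{-9/5}$ from a grid and $\epsilon^{-3/2}$ from a random start.

### 6.2 Arbitrary Deterministic Designs

Let $n_m(v)$ be the least size of a set meeting every open convex subset of $(0,1)^m$ of volume at least $v$. Define
$$\Delta_m=\sup_{0<v\le1}v\,n_m(v)\in[1,\infty].$$
The Danzer–Rogers problem asks whether $\Delta_m$ is finite. Let $K_{\det}(\epsilon)$ be the optimal worst-case number of calls of a deterministic two-round algorithm.

**Theorem 6.2 (Price of determinism).** *There are $c_d,C_d>0$ such that*
$$c_d\sqrt{\Delta_m}\le\liminf_{\epsilon\to0}\epsilon^{m/2}K_{\det}(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^{m/2}K_{\det}(\epsilon)\le C_d\sqrt{\Delta_m}.$$
*Unconditionally, $K_{\det}(\epsilon)=O\big(\epsilon^{-m/2}\sqrt{\log(1/\epsilon)}\big)$.*

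**Proof Sketch.** If $\Delta_m$ is large, the first batch leaves unusually large convex holes throughout the simplex. Many of them have nearly the same shape, and in some region these are evenly spread. We place a conical vertex of $h$ in each of a suitable selection of these holes. A valuable action can then be hidden anywhere near the middle of any selected hole, and the second batch must search all of them.

## 7 Algorithm for Pareto Front Recovery

**Charts.** Fix a $\frac12$-net of $S^{d-1}$ with at most $5^d$ points. For each net point $u$, identify $u^\perp$ with $\mathbb R^m$ and set
$$D=\{x\in B:u+x\in\mathcal C\},\qquad\varphi(x)=\frac{u+x}{|u+x|},\qquad f(x)=h(u+x).$$
We ignore charts with $D$ empty. Each $D$ is compact and convex, and the sets $\varphi(D)$ cover $W$. On $B$ we have $\frac14|x-y|\le|\varphi(x)-\varphi(y)|\le|x-y|$. The function $f$ is convex and 1-Lipschitz. Each return $\mathbf V$ gives an affine function $\ell(x)=(u+x)\cdot\mathbf V\le f(x)$ with slope in $B$.

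Put $\tau=\epsilon/3$ and $\Omega=D+\frac\tau4B$. A **$\tau$-support** at $x$ is an affine function $\ell\le f$ on $\mathbb R^m$ with $\ell(x)\ge f(x)-\tau$. To *query* $x\in\Omega$, we call the planner at $\varphi(\bar x)$, where $\bar x$ is the nearest point of $D$. The answer is a $\tau$-support at $x$, because $\sqrt2\,\epsilon/12+2\cdot\tau/4\le\tau$.

**The metric.** Given $\tau$-supports $\ell_i$ at points $x_i\in\Omega$, define
$$L=\max_i\ell_i,\qquad G(x,p)=\max_i\big[L(x)+p\cdot(x_i-x)-L(x_i)\big],$$
$$P(x)=\{p\in2B:G(x,p)\le2\tau\},\qquad\|a\|_x=\max_{p,q\in P(x)}(p-q)\cdot a .$$

**Algorithm 1** (run in all charts in parallel)

1. **Round one.** Query $2n$ independent uniform points of $\Omega$, where $n=\lceil\sqrt N\rceil$.
2. Let $Z$ be a maximal $\frac\tau4$-separated subset of $D$, and let $Y=\emptyset$.
3. For each $z\in Z$ in turn, add $z$ to $Y$ unless $\|z-y\|_y\le\tau/2$ for some $y\in Y$.
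4. **Round two.** Query $Y$ and output the returned policies.

### Computational Complexity

Each test in step 3 solves two convex programs in $m$ variables, with $2n$ linear constraints and one ball constraint. The expected number of tests is at most $C^dN^{3/2}$. None of them involves the MDP.

## 8 Conclusion and Future Work

The number of scalarizations that a reward cone requires is the square root of its covering number, and two rounds are necessary and sufficient to reach it. The random sampling of [1] is therefore wasteful as a complete algorithm, but a form of it is an optimal first round. It remains open whether some constant number of deterministic rounds attains the optimal order regardless of the answer to Danzer's problem.

## References

[1] K. Cherukuri, A. Lala. Learning Pareto-optimal rewards from noisy preferences: a framework for multi-objective inverse reinforcement learning. arXiv:2505.11864, 2025.

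[2] D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR* 48, 2013.

[3] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[4] C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? arXiv:1309.7084.

[5] I. Lammel, K.-H. Küfer. The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Optimization Online, 2023.

[6] M. Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617.

[7] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[8] E. Bronshteyn, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[9] S. Arya, G. da Fonseca, D. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.

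[10] S. Arya, G. da Fonseca, D. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. arXiv:1807.00484.

[11] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190.

[12] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[14] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[15] Y. Solomon, B. Weiss. Dense forests and Danzer sets. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[16] S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[17] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

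[18] I. Das, J. Dennis. Normal-boundary intersection. *SIAM J. Optim.* 8, 1998.

# Technical Appendix

## A Proofs

### A.1 Lemmas for an Arbitrary First Batch

Here $\tau>0$, $D$ is any nonempty compact convex set, $\Omega=D+\frac\tau4B$, and $f$ is convex and 1-Lipschitz. The first batch $(x_i)$ is any nonempty finite family in $\Omega$.

Let $p_x$ be the slope of an $\ell_i$ attaining $L(x)$. Then $G(x,p_x)\le0$, and $G(x,\cdot)$ is convex. So $P(x)$ is a convex body with $p_x$ in its interior, and $\|\cdot\|_x$ is a norm. The slope $q$ of any $\tau$-support $\ell$ at $x$ lies in $P(x)$, since
$$L(x)+q\cdot(x_i-x)\le\ell(x_i)+\tau\le f(x_i)+\tau\le L(x_i)+2\tau .$$

**Lemma A.1 (Slow variation).** *Suppose $\|y-x\|_x\le\tau/2$. Then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$, and every $\tau$-support $\ell$ at $x$ satisfies $f(y)-\ell(y)\le2\tau$.*

*Proof.* First assume only that $\|y-x\|_x\le\tau$. We claim that
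$$P(y)\subseteq p_x+2(P(x)-p_x). \tag{2}$$
Let $p\in P(y)$ and $t=G(x,p)$. By convexity it suffices to show $t\le4\tau$. If $t>2\tau$, then $p_x+\frac{2\tau}t(p-p_x)\in P(x)$, so $(p-p_x)\cdot(y-x)\le t/2$. Hence
$$2\tau\ge G(y,p)=t+L(y)-L(x)-p\cdot(y-x)\ge t-(p-p_x)\cdot(y-x)\ge t/2 .$$
This proves (2), which gives $\|\cdot\|_y\le2\|\cdot\|_x$. Under the hypothesis of the lemma we get $\|y-x\|_y\le\tau$, so the same argument applies with $x$ and $y$ exchanged.

Let $q$ be the slope of $\ell$, and let $q'\in P(y)$ be a subgradient of $f$ at $y$. Both lie in the right side of (2). Therefore $f(y)-\ell(y)\le\tau+(q'-q)\cdot(y-x)\le2\tau$. ∎

Every point of $D$ is within $\tau/4$ of $Z$, and $f-\ell$ is 2-Lipschitz. So the second-round answers $\ell_y$ always satisfy
$$f-\max_{y\in Y}\ell_y\le3\tau\quad\text{on }D. \tag{3}$$

For $p\in2B$, let $X_p=\{x\in\Omega:p\in P(x)\}$.

**Lemma A.2 (Size of the second batch).** $\displaystyle\#Y\le\frac{C^m}{\tau^m\kappa^2}\int_{2B}\operatorname{vol}X_p\,dp$.

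*Proof.* For $y\in Y$, put
$$E_y=\{x:\|x-y\|_y\le\tau/10\}=y+\tfrac\tau{10}(P(y)-P(y))^\circ .$$

*These sets are disjoint.* Suppose $x\in E_y\cap E_z$, with $y$ added before $z$. Lemma A.1 gives $\|\cdot\|_y\le2\|\cdot\|_x\le4\|\cdot\|_z$. Then $\|z-y\|_y\le5\tau/10$, and $z$ would not have been added.

*They lie in $\Omega$.* If $x\notin\Omega$, there is a unit vector $e$ with
$$e\cdot(x-y)>b:=\max_{\xi\in\Omega}e\cdot(\xi-y)\ge\tau/4 .$$
All $x_i$ lie in $\Omega$, so $p_y+\min(1,2\tau/b)\,e\in P(y)$. Thus $\|x-y\|_y\ge\min(b,2\tau)>\tau/10$.

*Each carries a fixed amount of volume.* For $x\in E_y$, Lemma A.1 gives $P(x)-P(x)\supseteq\frac12(P(y)-P(y))$. By Rogers–Shephard, $\operatorname{vol}P(x)\ge8^{-m}\operatorname{vol}(P(y)-P(y))$. By Bourgain–Milman,
$$\int_{E_y}\operatorname{vol}P(x)\,dx\ge C^{-m}\tau^m\kappa^2 .$$
Sum over $y$, and use $\int_\Omega\operatorname{vol}P(x)\,dx=\int_{2B}\operatorname{vol}X_p\,dp$. ∎

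To bound $X_p$, define
$$g_p(x)=f(x)-p\cdot x-\min_{\xi\in\Omega}\big(f(\xi)-p\cdot\xi\big),\qquad S_p(t)=\{x\in\Omega:g_p(x)\le t\}.$$
With the origin at a minimizer of $g_p$ on $\Omega$, convexity gives
$$S_p(\lambda t)\subseteq\lambda S_p(t)\qquad(\lambda\ge1,\ t>0). \tag{4}$$
In particular, $\operatorname{vol}S_p(t)$ is positive and continuous for $t>0$.

**Lemma A.3 (Localization).** *Let $t\ge\tau$, and suppose $S=S_p(t)$ contains a first-batch point. Place the origin as in (4), and let $\|\cdot\|_S$ be the norm with unit ball $S-S$. For $x\in\Omega$, the sets*
$$T_j(x)=\tfrac12S+j\,x/\|x\|_S,\qquad j\in\mathbb Z,\quad5\le j\le\|x\|_S/2,$$
*are disjoint subsets of $\Omega$. If $x\in X_p$, none of them contains a first-batch point. In particular, if the first batch meets every translate of $\frac12S$ inside $\Omega$, then $\operatorname{vol}X_p\le40^m\operatorname{vol}S$.*

*Proof.* Since $0\in S$, each $T_j(x)$ lies in $\operatorname{conv}(S\cup\{x\})\subseteq\Omega$. The set $\frac12S$ has diameter at most $\frac12$ in $\|\cdot\|_S$. So the $T_j(x)$ are disjoint, and their points have norm greater than 4.

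Let $\tilde\ell_i=\ell_i+g_p-f$, which is a $\tau$-support of $g_p$ at $x_i$. Suppose $x\in X_p$, and let $x_k\in S$. The $k$-th term of $G(x,p)\le2\tau$ gives, for all $i$,
$$\tilde\ell_i(x)\le g_p(x_k)+2\tau\le3t .$$
Also $\tilde\ell_i\le t$ on $S$, so $\tilde\ell_i\le3t$ on $\operatorname{conv}(S\cup\{x\})$. If $x_i$ lies in this hull, then $g_p(x_i)\le4t$, and (4) gives $\|x_i\|_S\le4$. Hence $x_i$ lies in no $T_j(x)$.

Under the last hypothesis, it follows that $X_p\subseteq10(S-S)$. Apply Rogers–Shephard. ∎

**Lemma A.4 (Sublevel sets are small on average).** *If $\Pi,U\subseteq\mathbb R^m$ are measurable and $S_p(t)\subseteq U$ for all $p\in\Pi$, then*
$$\int_\Pi(\operatorname{vol}S_p(t))^2\,dp\le(4t)^m\kappa^2\operatorname{vol}U .$$

*Proof.* Fix $x$ and let $Q_x=\{p:x\in S_p(t)\}$. For $p\in Q_x$, put $M_{p,x}=(S_p(t)-x)\cap(x-S_p(t))$. For $q\in Q_x$ and $a\in M_{p,x}$,
$$q\cdot a-t\le f(x+a)-f(x)\le p\cdot a+t .$$
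Thus $Q_x\subseteq p+2tM_{p,x}^\circ$. Whenever $\operatorname{vol}M_{p,x}>0$, Blaschke–Santaló gives $\operatorname{vol}M_{p,x}\cdot\operatorname{vol}Q_x\le(2t)^m\kappa^2$. Hence
$$\int_{Q_x}\operatorname{vol}M_{p,x}\,dp\le(2t)^m\kappa^2 .$$
Integrate over $x\in U$, exchange the integrals, and apply (1). ∎

Write $\nu=\operatorname{vol}\Omega/(\tau^m\kappa)$. Lemma A.4 and Cauchy–Schwarz give
$$\frac1{\tau^m\kappa^2}\int_{2B}\operatorname{vol}S_p(\tau)\,dp\le8^{m/2}\sqrt\nu. \tag{5}$$

### A.2 Proof of Theorem 5.1

Correctness follows from (3), since $3\tau=\epsilon$ and $|u+x|\ge1$.

Fix a chart and $p\in2B$, and let $v=m2^m\operatorname{vol}\Omega/n$. We claim that
$$\mathbb E\operatorname{vol}X_p\le C^m\big(v+\operatorname{vol}S_p(\tau)\big). \tag{6}$$
This is trivial if $v\ge\operatorname{vol}\Omega$. Otherwise let $t_0=\min_{i\le n}g_p(x_i)$. Let $t$ be the least number that is at least $\max(t_0,\tau)$ and has $\operatorname{vol}S_p(t)\ge v$. Put $S=S_p(t)$. By continuity of the volume,
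$$\operatorname{vol}S\le v+\operatorname{vol}S_p(\tau)+\operatorname{vol}\{x\in\Omega:g_p(x)<t_0\}.$$
A fresh uniform point has a strictly smaller value of $g_p$ than $n$ others with probability at most $1/(n+1)$. So the last term has mean at most $\operatorname{vol}\Omega/(n+1)\le v$.

Condition on $x_1,\dots,x_n$, which determine $S$. For $x\in\Omega$, there are at least $\|x\|_S/2-5$ sets $T_j(x)$, each of volume at least $m\operatorname{vol}\Omega/n$. The remaining $n$ points miss all of them with probability at most $\exp(5m-m\|x\|_S/2)$. By Lemma A.3, whatever answers the planner chooses,
$$\mathbb E[\operatorname{vol}X_p\mid x_1,\dots,x_n]\le e^{5m}\int_{\mathbb R^m}e^{-m\|x\|_S/2}dx=e^{5m}\,m!\Big(\frac2m\Big)^m\operatorname{vol}(S-S)\le C^m\operatorname{vol}S .$$
This proves (6).

Lemma A.2, (5) and (6) give $\mathbb E\,\#Y\le C^m(\nu/n+\sqrt\nu)$. The map $\varphi$ sends a $\tau$-separated subset of $D$ to an $\frac\epsilon{12}$-separated subset of $W$. Hence $N(D,\tau)\le25^dN$ and $\nu\le C^dN$. Now use $n=\lceil\sqrt N\rceil$ and sum over the at most $5^d$ charts. ∎

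### A.3 Proof of Theorem 5.2

Some chart has $N(D,\epsilon)\ge5^{-d}N$. In this proof put $\Omega=D+\epsilon B$. A maximal $\epsilon$-separated subset of $D$ shows that
$$\operatorname{vol}\Omega\ge5^{-d}N(\epsilon/2)^m\kappa .$$

Let $\psi$ be Brenier's convex function for the pair $\Omega$, $\frac15B$. Its gradient lies in $\frac15B$ almost everywhere on $\Omega$, so we may take $\psi$ to be $\frac15$-Lipschitz on $\mathbb R^m$. Normalize it to vanish at a point of $D$.

Take the tangent planes $\ell$ of $\psi$ at a finite $\epsilon$-dense set of differentiability points of $\Omega$. For each, create an action with return $\ell(0)u+\nabla\ell$. Since $|\ell(0)|\le4/5$, assumption (A2) holds. The resulting value function $f$ satisfies $\psi-2\epsilon/5\le f\le\psi$ on $\Omega$.

Every policy gives an affine function $\ell\le\psi$ with slope $q\in\frac15B$. We have $\sqrt2\,\epsilon+2\epsilon/5+2\epsilon/5\le3\epsilon$. So an $\epsilon$-front of size $K$ yields a cover of $\Omega$ by $K$ convex sets of the form
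$$T=\{x\in\Omega:\psi(x)-\ell(x)\le3\epsilon\}.$$

Suppose $\operatorname{vol}T>0$. By (1), $T$ contains a set $z+M$ with $M$ symmetric and $\operatorname{vol}M\ge2^{-m}\operatorname{vol}T$. For almost every $x\in z+\frac12M$ and every $a\in\frac12M$,
$$(\nabla\psi(x)-q)\cdot a\le(\psi-\ell)(x+a)-(\psi-\ell)(x)\le3\epsilon .$$
Thus $\nabla\psi(x)\in q+6\epsilon M^\circ$. The transport property and Blaschke–Santaló give
$$\frac{2^{-m}\operatorname{vol}M}{\operatorname{vol}\Omega}\le\frac{\operatorname{vol}(6\epsilon M^\circ)}{\operatorname{vol}(\frac15B)}\le\frac{(30\epsilon)^m\kappa}{\operatorname{vol}M}.$$
Hence $(\operatorname{vol}T)^2\le(240\epsilon)^m\kappa\operatorname{vol}\Omega$. Since $K$ such sets cover $\Omega$, we get $K^2\ge480^{-m}5^{-d}N$. ∎

### A.4 Proof of Theorem 5.3

Choose $w_0$ uniformly from a maximal subset of $W$ with pairwise distances greater than $12\epsilon$. This set has at least $25^{-d}N$ points. Let the returns be a $\frac12$-net of the unit sphere of $w_0^\perp$, together with the vector $2\epsilon w_0$. All other returns have value zero at $w_0$, so a successful algorithm must receive $2\epsilon w_0$.

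Let $w^\perp$ be the component of a query $w$ orthogonal to $w_0$. The planner can return $2\epsilon w_0$ only if $2\epsilon\,w\cdot w_0\ge|w^\perp|/2$. This forces $|w-w_0|\le4\sqrt2\,\epsilon<6\epsilon$, so each query succeeds for at most one choice of $w_0$. The queries are independent of $w_0$, and the lower bound follows.

For the converse, query an $\frac\epsilon3$-net of $W$. The loss at any weight is at most $2\epsilon/3+\epsilon/12$. ∎

### A.5 Hiding an Action from the Second Round

From now on we are in the setting of Section 6. For the lower bounds we write weights, up to scaling, as $(x,1-\sum_ix_i)$, with $x$ in the simplex $\Sigma=\{x\in\mathbb R_+^m:\sum_ix_i\le1\}$.

**Lemma A.5 (Hidden action).** *Fix a first batch. Let $A$ be an invertible matrix, $t=1/\|A^{-1}\|_{\rm op}$, $x_0\in\Sigma$, $H\ge1$, and $y_1,\dots,y_J\in\mathbb R^m$. Suppose that:*

1. *the sets $x_0+A(y_j+(-1,1)^m)$ lie in $\Sigma$ and avoid the first batch;*
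2. *$|y_j-y_k|\ge4\sqrt m\,H$ for $j\ne k$;*
3. *$t\,|A^{-\top}y_j|\le H$ for all $j$.*

*If $t/\epsilon$ exceeds a constant depending on $d$, then success probability $1/2$ requires a second batch of expected size $\gtrsim J(t/\epsilon)^m$ on some MDP.*

*Proof.* Use the coordinates $y=A^{-1}(x-x_0)$, and define
$$a_j(y)=\frac tH\Big(y_j\cdot y-\frac{|y_j|^2}2\Big),\qquad F_j=a_j+t\|y-y_j\|_\infty,\qquad F=\max_jF_j .$$
If $\|y-y_j\|_\infty\le1$ and $r=|y_j-y_k|$ with $k\ne j$, condition 2 gives
$$\frac{F_j(y)-F_k(y)}t\ge\frac{r^2-2\sqrt m\,r}{2H}-r\ge0 .$$
So $F=F_j$ on the $j$-th cube.

Choose $j$ uniformly, and choose $z$ uniformly in $y_j+[-\frac14,\frac14]^m$. For a number $0<\epsilon'<t/2$, put
$$F^z=\max\Big(F,\ \ a_j+\frac t2+\frac t4\|y-z\|_\infty,\ \ a_j+\frac t2+\epsilon'\Big).$$
This is a maximum of finitely many affine functions. Call the last one *hidden*.

*The MDP.* In the original coordinates, $a_j=p_j\cdot(x-x_0-\frac12Ay_j)$, where $p_j=tA^{-\top}y_j/H$ lies in $B$ by condition 3. Condition 1 bounds $t$ and $|Ay_j|$. So every affine piece has the form $b+q\cdot x$ with $|b|,|q|=O(1)$. Give each piece an action with return $c\,(b+q_1,\dots,b+q_m,b)$, where $c=c(d)>0$ ensures (A2). Set $\epsilon'=2\epsilon/c$.

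*The first round reveals nothing.* At a first-batch point, $\rho=\|y-y_j\|_\infty\ge1$. The last two terms of $F^z$ are then strictly below $F_j=a_j+t\rho$, since $\frac12+\frac14(\rho+\frac14)<\rho$. With a fixed tie-breaking rule, the first answers do not depend on $z$. Hence the second batch is independent of $z$.

*The second round must search.* At $z$, the hidden piece exceeds every other piece by at least $\epsilon'$. The weight there has norm at most one, so the algorithm must receive the hidden action. That action is optimal only where $\|y-z\|_\infty\le4\epsilon'/t$. The $J$ cubes are disjoint, so a given query finds it with probability at most $(16\epsilon'/t)^m/J$. A union bound completes the proof. ∎

For the upper bounds below we use a single chart. We identify the hyperplane $\sum_iw_i=1$ isometrically with $\mathbb R^m$, let $D$ be the probability simplex, and let $f$ be the restriction of $h$. With $\tau=\epsilon/(3\sqrt d)$, inequality (3) shows that steps 2–4 of Algorithm 1 give an $\epsilon$-front after any first batch. Here $\nu$ and $\#Z$ are $O(\epsilon^{-m})$.

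### A.6 Proof of Theorem 6.1

The first batch has $\Theta(k^m)$ points.

**Lower bound.** Let $\delta=1/(k_0k)$ for a large integer $k_0=k_0(d)$. Choose $x_0$ within $\delta$ of the barycenter of $\Sigma$, with first coordinate in $\delta(\mathbb Z+\frac12)$. Take
$$A=\operatorname{diag}(\delta/2,\sqrt\delta,\dots,\sqrt\delta),\qquad t=\delta/2,\qquad H=1 .$$
Let the $y_j$ be the points of $\{0\}\times4\sqrt m\,\mathbb Z^{m-1}$ of norm at most $c/\sqrt\delta$, for a small $c=c(d)$. The corresponding boxes lie in $\Sigma$, within an open slab that contains no grid point. So all three conditions of Lemma A.5 hold, with $J\gtrsim\delta^{-(m-1)/2}$.

The second batch therefore needs $\gtrsim\delta^{(m+1)/2}\epsilon^{-m}$ calls. If $t/\epsilon$ is too small for the lemma, then $k\gtrsim1/\epsilon$, and the term $k^m$ already gives the bound.

**Upper bound.** Now let $\delta=1/k$. Since $\#Y\le\#Z\lesssim\epsilon^{-m}$, we may assume $\tau\le\delta\le\delta_0$ for a small $\delta_0(d)$. Every point of $\Omega$ is within some $R=O(\delta)$ of the grid.

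For $p\in2B$, let $t_p$ be the least of $\tau,2\tau,4\tau,\dots$ for which $S_p(t_p)$ contains a ball of radius $2R$. The set $\Omega$ contains such a ball within distance $O(\delta)$ of each of its points, and $g_p$ is 3-Lipschitz. So $t_p=O(\delta)$. Lemma A.3 gives $\operatorname{vol}X_p\lesssim\operatorname{vol}S_p(t_p)$.

Suppose $t_p=t>\tau$. Then $S_p(t/2)$ contains no ball of radius $2R$. By John's theorem and (4), $S_p(2t)$ has width $O(\delta)$ in some direction. Some coordinate vector $e_i$ has a component of size at least $m^{-1/2}$ in that direction. So for a suitable $\zeta=\Theta(\delta)$, independent of $p$, every $x\in S_p(t)$ has both points $x\pm\zeta e_i$ outside $S_p(2t)$. Either $x$ is within $\zeta$ of $\partial\Omega$, or
$$\sum_{i=1}^m\big[f(x+\zeta e_i)+f(x-\zeta e_i)-2f(x)\big]\ge2t .$$

Each summand is nonnegative. Its integral over any segment parallel to $e_i$ telescopes to at most $2\zeta^2$, because $f$ is 1-Lipschitz. By Markov's inequality, all the sets $S_p(t)$ with $t_p=t$ lie in one set of volume $O(\delta+\delta^2/t)=O(\delta^2/t)$. Lemma A.4 and Cauchy–Schwarz give
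$$\int_{\{p\in2B:\,t_p=t\}}\operatorname{vol}S_p(t)\,dp\lesssim\delta\,t^{(m-1)/2}.$$

Since $m\ge2$, the sum over dyadic $t=O(\delta)$ is $O(\delta^{(m+1)/2})$. The slopes with $t_p=\tau$ are handled by (5). Lemma A.2 now gives
$$\#Y\lesssim\delta^{(m+1)/2}\epsilon^{-m}+\epsilon^{-m/2}.$$
Finally, $k^m+k^{-(m+1)/2}\epsilon^{-m}$ has minimum of order $\epsilon^{-2m^2/(3m+1)}$, attained at $k\asymp\epsilon^{-2m/(3m+1)}$. This minimum dominates the term $\epsilon^{-m/2}$. ∎

### A.7 Proof of Theorem 6.2

**Upper bounds.** Enclose $\Omega$ in an open cube of volume $V=\Theta(1)$. For small $v$, rescale a set of size $n_m(v)$ to this cube, and let the first batch be its points in $\Omega$. It meets every convex subset of $\Omega$ of volume at least $Vv$.

For each $p$, take the least $t\ge\tau$ with $\operatorname{vol}S_p(t)\ge2^mVv$. Lemma A.3 gives $\operatorname{vol}X_p\lesssim v+\operatorname{vol}S_p(\tau)$. By Lemma A.2 and (5),
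$$K_{\det}(\epsilon)\lesssim n_m(v)+v\epsilon^{-m}+\epsilon^{-m/2}.$$
If $\Delta_m<\infty$, take $v=\sqrt{\Delta_m}\,\epsilon^{m/2}$. For the unconditional bound, use $n_m(v)\lesssim v^{-1}\log(2/v)$ [14, 15] and take $v=\epsilon^{m/2}\sqrt{\log(1/\epsilon)}$.

**Lower bound.** Suppose $K_{\det}(\epsilon)\le\lambda\epsilon^{-m/2}$ for arbitrarily small $\epsilon$, and fix $v\in(0,1]$. It suffices to prove $v\,n_m(v)\lesssim\lambda^2$. Let $Q_0=[0,1/m]^m\subseteq\Sigma$, and let $\Gamma=\Gamma(d)$ be a large constant. Assume for a contradiction that
$$n_m(v)>\frac{4\Gamma\lambda^2}{v\operatorname{vol}Q_0}. \tag{7}$$

*Step 1: finitely many shapes.* By John's theorem, each open convex subset of $(0,1)^m$ of volume at least $v$ contains a translate of $A'(-1,1)^m$ with $|\det A'|\gtrsim v$. These matrices lie in a compact set of invertible matrices. For all $A''$ near $A'$, we have $\frac12A'(-1,1)^m\subseteq A''(-1,1)^m$.

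Hence there is a finite list $\mathcal A$, depending only on $v$ and $d$, with the following two properties. Every $A_0\in\mathcal A$ has $|\det A_0|\gtrsim v$. Every convex set as above contains a translate of $A_0(-1,1)^m$ for some $A_0\in\mathcal A$.

*Step 2: constants.* For $A_0\in\mathcal A$, let
$$\mathcal E(A_0)=\{q:|A_0^{-\top}q|\le\|A_0^{-1}\|_{\rm op}\},$$
an ellipsoid containing $B$. Choose $\theta>0$, then an integer $b\ge2$, then an integer $r$, so that for all $A_0\in\mathcal A$,
$$\theta A_0\mathcal E(A_0)\subseteq[-\tfrac12,\tfrac12]^m,\qquad b\theta\ge\max\big(1,\,2\sqrt m\|A_0^{-1}\|_{\rm op}\big),\qquad(1-b^{-m})^r<\frac1{2\,\#\mathcal A}.$$
None of these depends on $\epsilon$. Now take one of the given values of $\epsilon$, sufficiently small, and an algorithm with at most $\lambda\epsilon^{-m/2}$ calls. Put $s=(\Gamma\lambda/v)^{1/m}\sqrt\epsilon$.

*Step 3: many holes of one shape.* Tile at least half of $Q_0$ by cubic blocks of side $b^rs$, and split each block into open cells of side $s$. The first batch has at most $\lambda\epsilon^{-m/2}=\Gamma\lambda^2/(vs^m)$ points. By (7) and Markov's inequality, at least half of the cells contain fewer than $n_m(v)$ of them.

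Each such cell contains a *hole*, meaning a translate of $sA_0(-1,1)^m$, for some $A_0\in\mathcal A$, that avoids the first batch. So there are one matrix $A_0$ and one block in which a fraction at least $1/(2\,\#\mathcal A)$ of the cells contain a hole of shape $A_0$. Call those cells marked.

*Step 4: evenly spread holes.* Subdivide this block recursively into $b^m$ equal cubes, $r$ times. If every subdivided cube had a child with no marked cell, the marked fraction would be at most $(1-b^{-m})^r$, which is too small. So some cube $Q$, of side $\sigma\ge bs$, has a marked cell in every child. Every point of $Q$ is then within $\sqrt m\,\sigma/b$ of the center of a hole of shape $A_0$.

*Step 5: hiding the action.* Let $x_0$ be the center of $Q$, and set
$$A=sA_0,\qquad t=s/\|A_0^{-1}\|_{\rm op},\qquad H=\theta\sigma/s\ge1 .$$
Then $\mathcal E:=\mathcal E(A_0)=\{q:t|A^{-\top}q|\le1\}$. Let $q_1,\dots,q_J$ be a maximal $(4\sqrt m+1)$-separated subset of $\frac12\mathcal E$. By maximality,
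$$J\gtrsim\operatorname{vol}\mathcal E=\kappa\,|\det A|/t^m .$$

Each point $x_0+HAq_j=x_0+\theta\sigma A_0q_j$ lies in $Q$. So it is within $\sqrt m\,\sigma/b$ of the center $x_0+Ay_j$ of a hole, and
$$|y_j/H-q_j|\le\frac{\sqrt m\,\|A_0^{-1}\|_{\rm op}}{b\theta}\le\frac12 .$$
The points $y_j/H$ are therefore $4\sqrt m$-separated and lie in $\frac12\mathcal E+\frac12B\subseteq\mathcal E$. All three conditions of Lemma A.5 hold, and $t/\epsilon\to\infty$ as $\epsilon\to0$. On some MDP, the second batch has size
$$\gtrsim J(t/\epsilon)^m\gtrsim|\det A|\,\epsilon^{-m}\gtrsim vs^m\epsilon^{-m}=\Gamma\lambda\epsilon^{-m/2}.$$

The implied constants depend only on $d$, and in particular not on $v$ or $\Gamma$. For $\Gamma$ large, this exceeds the budget $\lambda\epsilon^{-m/2}$. So (7) fails for every $v$, and $\Delta_m\lesssim\lambda^2$. ∎

## B Limitations

**Scope.** The cone is given and the planner is a black box. We do not address the number of comparisons needed to learn the cone. Only Theorem 5.2 constrains algorithms that inspect the MDP directly.

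**Constants.** The bounds of Section 5 match up to $2^{O(d)}$, and those of Section 6 are for fixed $d$. We have not optimized the constants or tested the algorithm numerically.

**Determinism.** Theorem 6.2 is an equivalence. It does not decide whether $\Delta_m$ is finite, so the unconditional bounds on $K_{\det}$ still differ by a factor $\sqrt{\log(1/\epsilon)}$.
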